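\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,bm}
\newtheorem{The}{Theorem}[section]
\newtheorem{lem}[The]{Lemma}
\newtheorem{cor}[The]{Corollary}
\newtheorem{prop}[The]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[The]{Remark}
\numberwithin{equation}{section}
\newcommand{\A}{\mathsf A}
\newcommand{\At}{\widetilde{\mathsf A}}
\newcommand{\B}{\mathsf B}
\newcommand{\D}{\mathsf D}
\newcommand{\K}{\mathsf K}
\newcommand{\Kh}{\widehat{\mathsf K}}
\newcommand{\Gr}{\mathsf G}
\newcommand{\Gh}{\widehat{\mathsf G}}
\newcommand{\Id}{\mathsf I}
\newcommand{\X}{\mathsf X}
\newcommand{\Y}{\mathsf Y}
\newcommand{\Z}{\mathsf Z}
\newcommand{\su}{\mathsf u}
\newcommand{\sv}{\mathsf v}
\newcommand{\E}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Arbitrarily tight bounds on all eigenvalues]{Arbitrarily tight
guaranteed bounds on all eigenvalues of preconditioned diffusion and
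elasticity problems in nearly linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ladeck\'y, Pultarov\'a, and Zeman showed how to enclose every eigenvalue of a
preconditioned finite element diffusion or elasticity matrix by inspecting the
material data. Their intervals are cheap to obtain, but for tensor data each
of them can cover the whole spectrum, however fine the mesh is. We prove that
the length of the intervals can be prescribed while the cost stays nearly
linear. Let the data lie between $\alpha$ and $\beta$ times the
preconditioning data. For any $\eps\in(0,1]$, a deterministic algorithm
encloses each of the $N$ ordered eigenvalues in an interval of length at most
$\eps(\beta-\alpha)/2$, using $O(N\eps^{-d-1}\ln^{4d+2}(N/\eps))$ exact
operations in dimension $d=2,3$. We assume a Lipschitz polygon or polyhedron,
a bounded coercive preconditioning problem, and Lagrange elements of fixed
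degree on a shape-regular, possibly strongly graded mesh. The data of the
original problem are arbitrary measurable symmetric tensors, and the implied
constant does not depend on them. We also show that such accuracy cannot be
reached from the unordered collection of local data, and that a cost nearly
linear in $N$ and polylogarithmic in $1/\eps$ would allow counting triangles
in graphs in nearly quadratic time.
\end{abstract}

\maketitle

\section{Introduction}

In 2019, Gergelits, Mardal, Nielsen, and Strako\v s~\cite{G} paired the
eigenvalues of a discretized scalar diffusion operator, preconditioned by the
Laplacian, with the ranges of the coefficient over the supports of the finite
element (FE) basis functions. Ladeck\'y, Pultarov\'a, and Zeman~\cite{LPZ} then
obtained guaranteed bounds
\begin{equation}\label{encl}
\lambda_k^{\rm L}\le\lambda_k\le\lambda_k^{\rm U},\qquad k=1,\dots,N,
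\end{equation}
on all ordered eigenvalues of preconditioned diffusion and elasticity problems
with tensor data. For element-wise constant data, this takes $O(N)$ operations
and sorting. The method was later carried over to finite differences~\cite{PL}
and to FFT-based homogenization~\cite{FFT}. All eigenvalues are of interest
because clusters, gaps, and even single outliers affect the convergence of
conjugate gradients.

The last section before the conclusion of~\cite{LPZ} points out what is
missing. If the data ${\rm diag}(2,1)$ are preconditioned by the Laplacian,
every interval~\eqref{encl} equals $[1,2]$, on every mesh. Results on the
infinite-dimensional operator do not close this gap. For continuous tensor data
in two dimensions, its spectrum is the convex hull of the eigenvalues of the
data~\cite{GNS,BNS}, and this does not locate $\lambda_k$ for a given $k$.

The present paper shows that, on shape-regular meshes, the
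intervals~\eqref{encl} can be made as short as we wish at nearly linear cost.
Let the data lie between $\alpha$ and $\beta$ times the preconditioning data.
Under the assumptions of sections~\ref{sec2} and~\ref{sec3},
Theorem~\ref{main} provides~\eqref{encl} with
\[
\max_k\,(\lambda_k^{\rm U}-\lambda_k^{\rm L})\le\frac{\eps}{2}(\beta-\alpha)
\quad\text{in}\quad
O\bigl(N\eps^{-d-1}\ln^{4d+2}(N/\eps)\bigr)\ \text{operations}.
\]
No index is excepted, no randomness is used, and no regularity of the data is
needed. The numbers of eigenvalues between spectral gaps of a prescribed size
are thus found exactly. An eigenvalue isolated by such gaps can be computed to
any accuracy at a polylogarithmic additional factor.

To our knowledge, earlier methods give either a weaker guarantee or a higher
proved cost. Randomized moment methods~\cite{BKM,MMRS} are fast, but control
only the average error over all $k$, which allows a fixed fraction of the
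eigenvalues to be misplaced. Stochastic eigenvalue counts~\cite{DPS} have a
variance that can be proportional to $N$. Exact counts follow from the inertia
of shifted matrices, for which classical nested dissection~\cite{George} needs
on the order of $N^{3/2}$ operations if $d=2$ and $N^2$ if $d=3$. Slicing the
spectrum with hierarchical matrices~\cite{BBMR} is nearly linear provided that
the ranks in the factors of the indefinite shifted matrices stay moderate.

We compute the traces of Chebyshev polynomials of the preconditioned matrix
with an absolute error well below one, although these traces are of order $N$.
The domain is split into two overlapping parts, and a few local averages are
penalized in the overlap. After this low-rank change, the traces obey an
inclusion--exclusion formula up to an exponentially small error. The effect of
the change itself can be computed, and so the formula can be used recursively.

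Several ingredients are borrowed. That local averages screen an elliptic
operator with rough data is the principle of~\cite{MP}; see also the low-rank
approximations of~\cite{BH}. The closest work in technique is that of Sch\"afer,
Sullivan, and Owhadi~\cite{SSO}, who use screening to obtain Cholesky factors
and determinants of Green's matrices on homogeneously distributed points in
nearly linear time. Our decay estimate uses the exponential weights of Combes
and Thomas~\cite{CT}, and our splitting is a variant of geometric
separators~\cite{MTTV}. Signed sums over overlapping fragments are familiar from
electronic structure calculations~\cite{WZM}.

The paper is organized as follows. Section~\ref{sec2} states the problems, and
section~\ref{sec3} their discretization. Section~\ref{sec4} develops the method
and proves the main results. It closes with a comparison with~\cite{G,LPZ} and
with two results on what cannot be improved easily. A brief conclusion follows.

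\section{Diffusion and elasticity problems}\label{sec2}

Let $\Omega\subset\mathbb R^d$, $d=2$ or $3$, be a bounded connected Lipschitz
polygon or polyhedron, with boundary divided into a Dirichlet part
$\partial\Omega_1$ and a Robin part $\partial\Omega_2$. We treat both equations
at once. For \emph{diffusion}, $u$ is scalar and $\bm\partial u=\nabla u$. For
\emph{linear elasticity}, $u$ has $d$ components and $\bm\partial u$ is the
vector of strains. Let $V$ be the space of such functions with components in
$H^1(\Omega)$ vanishing on $\partial\Omega_1$, and let
\[
(u,v)_A=\int_\Omega\bm\partial v\cdot\bm A\,\bm\partial u\,{\rm d}\bm x
+\int_{\partial\Omega_2}g\,u\cdot v\,{\rm d}S,\qquad u,v\in V.
\]
The preconditioning form $(u,v)_{\widetilde A}$ is defined in the same way by
bounded measurable data $\widetilde{\bm A}$ and $\widetilde g$, where
$\widetilde{\bm A}$ is symmetric and uniformly positive definite and
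$\widetilde g\ge0$. We assume that
\begin{equation}\label{coer}
(v,v)_{\widetilde A}\ge c_0\|v\|_{H^1(\Omega)}^2,\qquad v\in V,
\end{equation}
with $c_0>0$. By the Friedrichs and Korn inequalities, this holds whenever
$\partial\Omega_1$ has positive measure. Periodic conditions are treated in
Remark~\ref{per}.

Of the original data we only require that they are measurable, that $\bm A$ is
symmetric, and that real numbers $\alpha<\beta$ are known such that
\begin{equation}\label{ab}
\alpha\widetilde{\bm A}\le\bm A\le\beta\widetilde{\bm A},\qquad
\alpha\widetilde g\le g\le\beta\widetilde g\qquad\text{almost everywhere}.
\end{equation}
Inequalities between symmetric matrices refer to their quadratic forms. The
extreme bounds of~\cite{LPZ} are numbers of this kind. We allow $\alpha\le0$, so
that voids and sign-changing data are included.

\section{Discretization and preconditioning}\label{sec3}

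We use continuous Lagrange elements of a fixed degree on a conforming mesh of
simplices or parallelotopes which resolves $\partial\Omega_1$. The mesh is
\emph{shape-regular}: for some $\sigma>0$, every element $\E$ contains a ball of
radius $\sigma\,{\rm diam}\,\E$, and the diameters of touching elements differ at
most by the factor $1/\sigma$. Quasi-uniformity is not assumed.

Throughout, $C$ and $c$ are positive constants depending only on $\Omega$,
$\sigma$, the degree, $c_0$, and the maximum norms of $\widetilde{\bm A}$ and
$\widetilde g$. They never depend on $\bm A$, $g$, $\alpha$, or $\beta$. The
total number of unknowns is $N\ge3$, so constant factors can be absorbed in
$N^C$. The Euclidean and spectral norms are denoted by $\|\cdot\|$. We work in
exact real arithmetic, and count a comparison or an evaluation of an elementary
function as one operation. The input consists of the mesh, the two stiffness
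matrices, $\alpha$, and $\beta$.

Each index $i\in\{1,\dots,N\}$ refers to a node $\bm x_i$ and to a component of
$u$. Let $h_i$ be the largest diameter of an element containing $\bm x_i$. We
scale the basis so that the FE function $u$ with coefficient vector $\su$ has the
nodal values $u_i=h_i^{1-d/2}\su_i$. Let $\A$ and $\At$ be the stiffness matrices
of the two forms; they have at most $C$ nonzero entries in a row. The scaling
does not affect the eigenvalues $\lambda_1\le\dots\le\lambda_N$ of
$\At^{-1}\A$. We put
\[
\B=\frac{(\alpha+\beta)\At-2\A}{\beta-\alpha},\qquad
\lambda(\vartheta)=\alpha+(\beta-\alpha)\sin^2\frac\vartheta2 .
\]
By~\eqref{ab}, $-\At\le\B\le\At$. The eigenvalues of $\At^{-1}\B$ are therefore
$\cos\vartheta_k$ with $0\le\vartheta_1\le\dots\le\vartheta_N\le\pi$, and
$\lambda_k=\lambda(\vartheta_k)$.

Let $|u|_\E^2=\|\nabla u\|^2_{L^2(\E)}
+\|u\|^2_{L^2(\partial\E\cap\partial\Omega_2)}$. By~\eqref{ab}, an element
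contributes at most $C|u|_\E|v|_\E$ in modulus to $\sv^T\At\su$ and to
$\sv^T\B\su$. Scaling, the trace theorem, and~\eqref{coer} give
\begin{equation}\label{elem}
|u|_\E^2\le C\sum_{\bm x_i\in\E}\su_i^2,\qquad
\sum_\E|u|_\E^2\le C\,\su^T\At\su .
\end{equation}
We also need a crude form of the estimate of Bank and Scott~\cite{BS},
\begin{equation}\label{cond}
N^{-C}\,\Id\le\At\le C\,\Id .
\end{equation}
The upper bound follows from~\eqref{elem}. If $d=3$, the lower bound follows
from~\eqref{coer} and
\[
\|\su\|^2=\sum_ih_iu_i^2\le N^{2/3}\Bigl(\sum_ih_i^3u_i^6\Bigr)^{1/3}
\le CN^{2/3}\|u\|_{L^6(\Omega)}^2\le CN^{2/3}\|u\|_{H^1(\Omega)}^2.
\]
If $d=2$, the oscillation of $u$ on $\E$ is at most $C\|\nabla u\|_{L^2(\E)}$,
and $u$ vanishes on all but $CN$ elements. As $\Omega$ is connected,
$\max|u|\le C\sqrt N\|u\|_{H^1(\Omega)}$, and so
$\|\su\|^2\le CN^2\|u\|^2_{H^1(\Omega)}$.

\section{Bounds of prescribed accuracy on all eigenvalues}\label{sec4}

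We first construct a tree of overlapping index sets and prove the
inclusion--exclusion formula for one splitting. We use the formula twice: to
solve systems with the preconditioning matrix on subdomains, and then to compute
traces. The bounds are finally read off from the traces.

\subsection{Overlapping dissection}

Let $q=\lceil8d\ln N\rceil$.

\begin{lem}\label{split}
For any index set $I$ with $n=|I|>2d$, one can find in $Cn\ln N$ operations a
function $t(\bm x)=\|\bm x-\bm z\|_\infty$ and numbers $a,W>0$ with
$a+W\le(4q+2)W$ such that the sets
\[
I_1=\{i\in I:\,t(\bm x_i)\le a+W\},\quad
I_2=\{i\in I:\,t(\bm x_i)\ge a\},\quad I_0=I_1\cap I_2
\]
satisfy $|I_1|,|I_2|\le(1-\frac1{4d})n$ and $|I_0|\le n/q$.
\end{lem}

\begin{proof}
Let $k=\lceil n/(4d)\rceil$. In each coordinate, take the interval between the
$k$th smallest and the $k$th largest coordinate of the points $\bm x_i$,
$i\in I$, counted with multiplicity. The product of these intervals is a box
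which misses at most $2d(k-1)<n/2$ indices. It contains more than $d$ indices,
hence two distinct nodes, so its longest side has length $\rho>0$.

Halve the box across this side and choose a closed half with at least $n/4$
indices. Let $\bm z$ be the center of a cube of side $\rho$ which contains this
half and has a face in the halving plane. Then $t\le\rho/2$ for at least $n/4$
indices. Moreover, $t\ge\rho$ for at least $k$ indices, namely those on or beyond
the far face of the other half. The interval $(\rho/2,\rho)$ contains $q$
disjoint closed intervals of length $W=\rho/(4q+2)$. Let $[a,a+W]$ be one which
contains $t(\bm x_i)$ for the fewest $i\in I$.
\end{proof}

Starting from any index set $I$, we apply the lemma recursively to the three
\emph{children} $I_1,I_2,I_0$. Empty sets are discarded, and sets with at most
$2d$ indices are leaves. The resulting tree $\mathcal T(I)$ has depth at most
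$4d\ln N$. Since $|I_1|+|I_2|+|I_0|=|I|+2|I_0|\le(1+2/q)|I|$, the sizes of the
sets on any level sum to at most $(1+2/q)^{4d\ln N}|I|\le e|I|$. Thus
\begin{equation}\label{tree}
\sum_{J\in\mathcal T(I)}|J|\le C|I|\ln N .
\end{equation}

\subsection{Screening of the overlap}\label{screen}

Fix one splitting of a set $I$ and an integer $\ell\ge1$. Let
\[
H=W/\ell,\qquad
\psi(\bm x)=H^{-1}\min\{\max\{t(\bm x)-a,0\},W\}.
\]
This function has Lipschitz constant $1/H$ in the maximum norm, and it grows
from $0$ to $\ell$ across the shell $S=\{a\le t\le a+W\}$. An element is
\emph{cut} if $\psi$ differs at two of its nodes; such an element meets $S$. An
index $i\in I$ whose node lies in a cut element is called \emph{coarse} if
$h_i>H$ and \emph{fine} otherwise. We partition $\mathbb R^d$ into cubic cells of
side $H$. The fine indices with the same cell and the same component form a
\emph{group}.

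The number of groups and coarse indices together is at most
\begin{equation}\label{rank}
r=C\ell^{d}\ln^{d-1}N .
\end{equation}
Indeed, at most $C\ell^dq^{d-1}$ cells come within distance $H$ of $S$, and this
bounds the number of groups. A coarse index belongs to an element of diameter at
least $\sigma H$ which meets one of these cells, say $Q$. By convexity and shape
regularity, this element occupies a volume of at least $cH^d$ in the concentric
tripled cell $3Q$. Hence at most $C$ such elements meet each $Q$.

For each group $\mathcal G$, define a vector $\phi_{\mathcal G}$ by
\[
\phi_{\mathcal G}^T\su=H^{-1}\Bigl(\sum_{i\in\mathcal G}h_i^d\Bigr)^{-1/2}
\sum_{i\in\mathcal G}h_i^du_i .
\]
These vectors have disjoint supports and form the columns of a matrix $\Phi$. Let
$\D$ be diagonal, with $\D_{ii}=h_i^2/H^2\le1$ for fine indices and $\D_{ii}=0$
otherwise.

\begin{lem}\label{poinc}
We have $\Phi\Phi^T\le\D\le\Phi\Phi^T+C\At$.
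\end{lem}

\begin{proof}
Since $\su^T\D\su=H^{-2}\sum_{i\text{ fine}}h_i^du_i^2$, we get
\[
\su^T(\D-\Phi\Phi^T)\su=H^{-2}\sum_{\mathcal G}\min_{y\in\mathbb R}
\sum_{i\in\mathcal G}h_i^d(u_i-y)^2\ge0.
\]
Let $\mathcal G$ lie in the cell $Q$, and let $w$ be the corresponding component
of $u$, extended by a bounded extension operator
$H^1(\Omega)\to H^1(\mathbb R^d)$. All elements containing a node of $\mathcal G$
lie in $3Q$. By the equivalence of norms for polynomials and the Poincar\'e
inequality, the minimum is at most
\[
C\min_y\|w-y\|^2_{L^2(3Q)}\le CH^2\|\nabla w\|^2_{L^2(3Q)}.
\]
The cubes $3Q$ have bounded overlap, so summation and~\eqref{coer} finish the
proof.
\end{proof}

It will be useful to allow a diagonal term in the preconditioning matrix. Let
\begin{equation}\label{K}
\K=\At+\Delta,\qquad\Kh=\K+\Phi\Phi^T,\qquad
\Delta\text{ diagonal},\quad0\le\Delta\le\Id .
\end{equation}
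Both matrices satisfy~\eqref{cond} and dominate $\pm\B$. For an index set $J$,
let $\Gr_J$ be the inverse of the principal submatrix of $\K$ on $J$, padded with
zeros to size $N\times N$. For $J\in\{I,I_1,I_2,I_0\}$, let $J^\circ$ be $J$
without the coarse indices, and let $\Gh_J$ be the padded inverse of the
principal submatrix of $\Kh$ on $J^\circ$. For any quantity $F_J$ attached to
these four sets, we write
\[
\square F=F_I-F_{I_1}-F_{I_2}+F_{I_0}.
\]
The next lemma is the inclusion--exclusion formula on which the method rests.

\begin{lem}\label{key}
For every $k\ge0$, the matrices $\mathsf M^{(k)}_J=(\Gh_J\B)^k\Gh_J$ satisfy
\[
\|\square\mathsf M^{(k)}\|\le N^C\,6^k\,e^{-c\ell}.
\]
\end{lem}

\begin{proof}
Let $\psi_i=\psi(\bm x_i)$, $\Psi={\rm diag}(\psi_i)$, and
$\mathsf F^\theta=e^{\theta\Psi}\mathsf Fe^{-\theta\Psi}$ for any matrix
$\mathsf F$. Write $\|\su\|_*^2=\su^T\Kh\su$. We first show that, for
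$|\theta|\le1$ and for $\su,\sv$ supported in $I^\circ$,
\begin{equation}\label{conj}
|\sv^T(\mathsf F^\theta-\mathsf F)\su|\le C|\theta|\,\|\su\|_*\|\sv\|_*,
\qquad\mathsf F\in\{\Kh,\B\}.
\end{equation}

The term $\Delta$ and the elements that are not cut contribute nothing to the
left-hand side. Let a cut element $\E$ contain $\bm x_j$ for some $j\in I^\circ$.
Every $i\in I^\circ$ with $\bm x_i\in\E$ is fine, so
$|\psi_i-\psi_j|\le h_i/H\le1$. Subtracting $\psi_j\Id$ from $\Psi$ does not
change the conjugation. Its effect on the contribution of $\E$ is thus to replace
$u,v$ with $u+u',v+v'$, where
\[
\su'_i=(e^{-\theta(\psi_i-\psi_j)}-1)\su_i,\qquad
\sv'_i=(e^{\theta(\psi_i-\psi_j)}-1)\sv_i .
\]
By~\eqref{elem}, $|u'|_\E^2\le C\theta^2\sum_{\bm x_i\in\E}\D_{ii}\su_i^2$, and
similarly for $v'$. The contribution changes by at most
$C(|u'|_\E|v|_\E+|u|_\E|v'|_\E+|u'|_\E|v'|_\E)$. The term
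$\phi_{\mathcal G}\phi_{\mathcal G}^T$ is treated in the same way, with
$(\sum_{i\in\mathcal G}\D_{ii}\su_i^2)^{1/2}$ in place of $|u|_\E$: this seminorm
bounds $|\phi_{\mathcal G}^T\su|$, and $\psi$ varies by at most $1$ on a group. We
sum by the Cauchy--Schwarz inequality, using~\eqref{elem} and $\D\le C\Kh$ from
Lemma~\ref{poinc}, and obtain~\eqref{conj}.

Fix $\theta_0\in(0,1]$ with $C\theta_0\le\frac12$ in~\eqref{conj}, and let
$\theta=\pm\theta_0$. The matrix $\Gh_J^\theta$ is the padded inverse of the
principal submatrix of $\Kh^\theta$ on $J^\circ$. Hence
$\mathsf w=\Gh^\theta_J\mathsf f$ satisfies
\[
\tfrac12\|\mathsf w\|_*^2\le\mathsf w^T\Kh^\theta\mathsf w=\mathsf w^T\mathsf f .
\]
This gives $\|\mathsf w\|_*\le N^C\|\mathsf f\|$ in general, and
$\|\mathsf w\|_*\le3\|\su\|_*$ if $\mathsf f=\B^\theta\su$ with $\su$ supported in
$I^\circ$. Therefore $\|(\mathsf M_J^{(k)})^\theta\|\le N^C3^k$ for both signs of
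$\theta$, and so
\begin{equation}\label{decay}
|(\mathsf M^{(k)}_J)_{ij}|\le N^C3^ke^{-\theta_0|\psi_i-\psi_j|}.
\end{equation}

Now let $J'\subset J$ be two of the four sets, and let $\mathsf P$ be the
coordinate projection onto $J\setminus J'$. We have
$\Gh_J\Kh\Gh_{J'}=\Gh_{J'}$, and the rows of $\Id-\Kh\Gh_{J'}$ with indices in
$(J')^\circ$ vanish. Thus $\Gh_J-\Gh_{J'}=\Gh_J\mathsf P(\Id-\Kh\Gh_{J'})$, and
telescoping yields
\begin{equation}\label{tele}
\mathsf M^{(k)}_J-\mathsf M^{(k)}_{J'}=\sum_{j=0}^k\mathsf M^{(j)}_J\,\mathsf P\,
(\Id-\Kh\Gh_{J'})(\B\Gh_{J'})^{k-j}.
\end{equation}
By~\eqref{decay}, the product to the right of $\mathsf P$ has norm at most
$N^C3^{k-j}$.

Consider the $i$th row of $\square\mathsf M^{(k)}$. If $\psi_i\le\ell/2$, we
use~\eqref{tele} for the pairs $(I,I_1)$ and $(I_2,I_0)$; in both, $\psi=\ell$ on
$J\setminus J'$. If $\psi_i>\ell/2$, we use the pairs $(I,I_2)$ and $(I_1,I_0)$;
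in both, $\psi=0$ on $J\setminus J'$. In either case, \eqref{decay} bounds the
norm of the row by $N^C(k+1)3^ke^{-\theta_0\ell/2}$.
\end{proof}

Screening is a change of low rank. For each of the four sets $J$, let the columns
of $\Z=\Z_J$ be the normalized nonzero restrictions $\phi_{\mathcal G}|_J$ and the
unit vectors of the coarse indices in $J$. They are orthonormal, and there are at
most $\min\{r,|J|\}$ of them. Let $\Sigma$ be diagonal, with the entries
$\|\phi_{\mathcal G}|_J\|^{-2}$ for the first kind of column and zero for the
second. Removing an index is the limit of adding an increasing penalty to its
diagonal entry, so the Woodbury formula gives
\begin{equation}\label{wood}
\Gr_J-\Gh_J=\Gr_J\Z\,(\Z^T\Gr_J\Z+\Sigma)^{-1}\Z^T\Gr_J .
\end{equation}
The inverse here has norm at most $\|\K\|\le C$. Multiplying~\eqref{wood} by
$\Z^T\K$ and using $\Z^T\K\Gr_J=\Z^T$, we see that also
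\begin{equation}\label{low}
\Gr_J-\Gh_J=\Gr_J\Z\,\Z^T(\Id-\K\Gh_J).
\end{equation}

\subsection{Traces of Chebyshev polynomials}

The case $k=0$ of Lemma~\ref{key} supplies the subdomain solver that we need.

\begin{lem}\label{solver}
Let $\K$ be as in~\eqref{K}, let $I_*$ be any index set, and let $L\ge\ln N$.
After $C|I_*|L^{4d}$ preparatory operations, a fixed matrix within distance
$e^{-L}$ of $\Gr_{I_*}$ can be applied to any vector indexed by $I_*$ in
$C|I_*|L^{2d}$ operations.
\end{lem}

\begin{proof}
Let $\nu\le N^C$ be the number of sets in $\mathcal T(I_*)$, and put
$\xi=e^{-L}/(2\nu(1+\|\K\|))$. We screen every splitting with
$\ell=\lceil bL/c\rceil$, where $c$ comes from Lemma~\ref{key} and $b$ is a large
integer constant chosen below. Then $r\le CL^{2d-1}$. At every inner set $I$ of
the tree,
\begin{equation}\label{recG}
\Gr_I=\Gr_{I_1}+\Gr_{I_2}-\Gr_{I_0}+\mathsf R_I+\square\Gh,
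\qquad\mathsf R_I=\square(\Gr-\Gh),
\end{equation}
and $\|\square\Gh\|\le N^Ce^{-bL}\le\xi$ for large $b$.

We proceed from the leaves upwards. At a leaf we store the exact inverse. At an
inner set we store, in factored form, a matrix of rank $O(r)$ within distance
$\xi$ of $\mathsf R_I$. Once this is done in the subtree of a set $J$,
formula~\eqref{recG} without its last term defines an approximation of $\Gr_J$.
The errors of the individual sets only add up, so the total error is at most
$2\nu\xi=e^{-L}/(1+\|\K\|)$. By~\eqref{tree}, one application costs
$C|J|r\ln N\le C|J|L^{2d}$ operations. Moreover, $b$ steps of iterative refinement
apply $\Gr_J$ with an error of at most $N^Ce^{-bL}$.

It remains to compute $\mathsf R_I$ when this is available for the children of
$I$. Their three terms in $\mathsf R_I$ are given by~\eqref{wood}. This also lets
us apply $\Gh_J$ for the children, and hence
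$\Gh_I=\Gh_{I_1}+\Gh_{I_2}-\Gh_{I_0}+\square\Gh$, where we again drop the last
term. Let the columns of $\mathsf E$ be the unit vectors of the coarse indices.
By the Woodbury formula and block elimination, the fourth term $\Gr_I-\Gh_I$ is
the sum of
\begin{align*}
\Gr_{I^\circ}-\Gh_I&=\Gh_I\Phi\,(\Id-\Phi^T\Gh_I\Phi)^{-1}\Phi^T\Gh_I,\\
\Gr_I-\Gr_{I^\circ}&=\mathsf V(\mathsf V^T\K\mathsf V)^{-1}\mathsf V^T,
\qquad\mathsf V=(\Id-\Gr_{I^\circ}\K)\mathsf E .
\end{align*}
The two inverses equal $\Id+\Phi^T\Gr_{I^\circ}\Phi$ and
$\mathsf E^T\Gr_I\mathsf E$, so their norms are at most $N^C$.

Thus $\mathsf R_I$ is obtained by a bounded number of matrix sums, products, and
inversions, in which all factors and all inverses have norm at most $N^C$. The
input errors $N^Ce^{-bL}$ therefore produce an error of at most $N^{C}e^{-bL}$,
with a larger exponent $C$ that depends neither on $b$ nor on the level of $I$.
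We fix $b$ so large that this is at most $\xi$. The work at $I$ consists of $O(r)$
solves on the children and $O(|I|r^2)$ further operations, that is, of
$C|I|L^{4d-1}$ operations. Summation by~\eqref{tree} completes the proof.
\end{proof}

Let $T_k$ and $U_k$ be the Chebyshev polynomials of the first and second kind, and
let
\[
\mu_k=\tr T_k(\At^{-1}\B)=\sum_{j=1}^N\cos k\vartheta_j .
\]
We can now prove the first of our two main results.

\begin{The}\label{mom}
Let $m\ge1$, $0<\delta\le1$, and $L=\ln(Nm/\delta)$. Under the assumptions of
sections~\ref{sec2} and~\ref{sec3}, the numbers $\mu_1,\dots,\mu_m$ can be
computed deterministically, each with an absolute error of at most $\delta$, in
$CN(m+L)^{d+1}L^{3d+1}$ operations.
\end{The}

\begin{proof}
\emph{Recursion.} Let $\Delta=0$, and consider a splitting of a set $I$ in
$\mathcal T(\{1,\dots,N\})$. For each of its four sets $J$, let $\X_J$ and $\Y_J$
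be the principal submatrices on $J$ of $\Gr_J\B$ and $\Gh_J\B$. Put
$\mu_{k,J}=\tr T_k(\X_J)$ and $\widehat\mu_{k,J}=\tr T_k(\Y_J)$. The first number
depends only on $J$, not on the splitting, and equals $\mu_k$ at the root. We have
\begin{equation}\label{recT}
\mu_{k,I}=\mu_{k,I_1}+\mu_{k,I_2}-\mu_{k,I_0}
+\square(\mu_k-\widehat\mu_k)+\square\widehat\mu_k .
\end{equation}
Expand $T_k$ in monomials; the moduli of its coefficients sum to at most $3^k$.
The constant term cancels in $\square\widehat\mu_k$ because
$|I|-|I_1|-|I_2|+|I_0|=0$. For $j\ge1$, we have
$\tr\Y_J^j=\tr(\mathsf M^{(j-1)}_J\B)$. Lemma~\ref{key} thus gives
\[
|\square\widehat\mu_k|\le N^C18^ke^{-c\ell}.
\]
Let $\nu\le N^C$ be the number of sets in the tree. With
$\ell=\lceil C(m+L)\rceil$, the last term of~\eqref{recT} is at most
$\delta/(2\nu)$ in modulus for all $k\le m$, and we drop it. By~\eqref{rank},
$r\le C(m+L)^dL^{d-1}$. The traces at a leaf cost $O(m)$ operations. It is
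therefore enough to compute each difference $\mu_{k,J}-\widehat\mu_{k,J}$ with an
error of at most $\delta/(8\nu)$.

\emph{The differences.} From now on, all matrices are restricted to $J$, and we
omit the subscript. By~\eqref{low},
\[
\X-\Y=\sum_{\mathsf z}\mathsf x_{\mathsf z}\mathsf y_{\mathsf z}^T,\qquad
\mathsf x_{\mathsf z}=\Gr\mathsf z,\quad
\mathsf y_{\mathsf z}=\B(\Id-\Gh\K)\mathsf z,
\]
where $\mathsf z$ runs over the columns of $\Z$. For any square matrices $\X,\Y$ of
the same size and for $P_k=T_k$ or $P_k=U_k$, the three-term recurrence gives
\begin{equation}\label{cheb}
P_k(\X)-P_k(\Y)=\sum_{j=0}^{k-1}w_j\,U_{k-1-j}(\X)(\X-\Y)P_j(\Y),
\end{equation}
where $w_j=2$, except that $w_0=1$ if $P_k=T_k$. Hence
\begin{equation}\label{conv}
\mu_{k,J}-\widehat\mu_{k,J}=\sum_{\mathsf z}\sum_{j=0}^{k-1}w_j
\bigl(T_j(\Y^T)\mathsf y_{\mathsf z}\bigr)^T
\bigl(U_{k-1-j}(\X)\mathsf x_{\mathsf z}\bigr).
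\end{equation}
For each $\mathsf z$, the recurrence produces both sequences of vectors by $O(m)$
applications of $\B$, $\Gr$, and $\Gh$. The inner sum is a convolution in each
coordinate, so the fast Fourier transform evaluates it for all $k\le m$ in
$C|J|mL$ operations.

\emph{Inexact solves.} Let $P(x)=P(0)+xQ(x)$ have degree at most $m$. By Markov's
inequality, $\max|Q|\le m^2\max|P|$ on $[-1,1]$. Moreover,
\[
P(\X)=P(0)\Id+\Gr^{1/2}\,Q(\Gr^{1/2}\B\Gr^{1/2})\,\Gr^{1/2}\B,\qquad
\|\Gr^{1/2}\B\Gr^{1/2}\|\le1,
\]
and the same holds for $\Y$ and $\Gh$. Thus, for $k\le m$, the values of $T_k$ and
$U_k$ at $\X$ and at $\Y^T$ have norm at most $\Gamma=m^3N^C$. If
$\|\X-\X'\|\le\zeta\le1/(4m\Gamma)$, then~\eqref{cheb} and induction on $k$ give
\[
\|P_k(\X)-P_k(\X')\|\le4m\Gamma^2\zeta,\qquad\|P_k(\X')\|\le2\Gamma,
\]
and likewise for $\Y^T$. The numbers $N$, $m$, $\Gamma$, $\nu/\delta$,
$\|\mathsf x_{\mathsf z}\|$, and $\|\mathsf y_{\mathsf z}\|$ are all at most
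$e^{CL}$. Consequently, \eqref{conv} has the required accuracy if $\Gr$ and $\Gh$
are replaced by fixed matrices within distance $e^{-bL}$, for a large enough
constant $b$.

For $\Gr$, Lemma~\ref{solver} with $bL$ in place of $L$ provides such a matrix.
For $\Gh$, note that $c(\At+\D)\le\Kh\le\At+\D$ by Lemma~\ref{poinc}. We run the
Richardson iteration for $\Kh$ on $J^\circ$ from zero, preconditioned by the
solver of Lemma~\ref{solver} for the set $J^\circ$ and $\Delta=\D$. Its contraction
factor in the $\Kh$-norm is at most $1-c+N^Ce^{-bL}\le1-c/2$, so a fixed number
$CL$ of steps suffices. A product with $\Kh$ costs $C|J|$ operations, because the
columns of $\Phi$ have disjoint supports. One application of $\Gh$ thus costs
$C|J|L^{2d+1}$ operations.

\emph{Cost.} The work at $I$ is at most
$C|I|(L^{4d}+rmL^{2d+1})\le C|I|(m+L)^{d+1}L^{3d}$, and we sum by~\eqref{tree}.
\end{proof}

\subsection{Bounds on individual eigenvalues}

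For $a\in[0,\pi]$, $\eta\in(0,1]$, and $\Lambda\ge1$, put
$m=\lceil2\Lambda/\eta\rceil$ and
\begin{equation}\label{filter}
f_a(\vartheta)=\frac a\pi+\frac2\pi\sum_{j=1}^m\frac{\sin ja}{j}\,
e^{-j^2\eta^2/(4\Lambda)}\cos j\vartheta .
\end{equation}

\begin{lem}\label{step}
For $\vartheta\in[0,\pi]$, the value $f_a(\vartheta)$ is within $3e^{-\Lambda}$ of
the interval $[0,1]$. It is within $3e^{-\Lambda}$ of $1$ if $\vartheta\le a-\eta$,
and of $0$ if $\vartheta\ge a+\eta$.
\end{lem}

\begin{proof}
The untruncated series is the $2\pi$-periodic indicator function of $[-a,a]$,
convolved with the Gaussian of variance $\eta^2/(2\Lambda)$. This Gaussian has mass
at most $2e^{-\Lambda}$ outside $(-\eta,\eta)$. In the two cases named, the
indicator function is constant on $(\vartheta-\eta,\vartheta+\eta)$. The omitted
terms sum to at most
$\int_m^\infty x^{-1}e^{-x^2\eta^2/(4\Lambda)}\,{\rm d}x\le e^{-\Lambda}$.
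\end{proof}

Our second main result gives the bounds.

\begin{The}\label{main}
Let $0<\eps\le1$. Under the assumptions of sections~\ref{sec2} and~\ref{sec3}, a
deterministic algorithm computes, in at most
\[
CN\eps^{-d-1}\ln^{4d+2}(N/\eps)
\]
operations, numbers $\lambda_k^{\rm L}$ and $\lambda_k^{\rm U}$ such that
\[
\lambda_k^{\rm L}\le\lambda_k\le\lambda_k^{\rm U},\qquad
\lambda_k^{\rm U}-\lambda_k^{\rm L}\le\frac\eps2(\beta-\alpha),\qquad k=1,\dots,N.
\]
If $\alpha>0$, then also
$\lambda_k^{\rm U}/\lambda_k^{\rm L}\le\exp\bigl(\frac\eps2\sqrt{\beta/\alpha}\bigr)$
for all $k$.
\end{The}

\begin{proof}
Let $M=\lceil3\pi/\eps\rceil$, $\eta=\pi/M$, and $\Lambda=\ln(12N)$, so that
$m\le C\eps^{-1}\ln N$. We apply Theorem~\ref{mom} with $\delta=1/(8m)$, which has
the stated cost. For $i=0,\dots,M$, the sum $\sum_kf_{i\eta}(\vartheta_k)$ is a
linear combination of $\mu_0=N,\mu_1,\dots,\mu_m$ with coefficients of modulus at
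most one. We evaluate it with an error of at most $1/8$ and round the result to the
nearest integer $n_i$. Since $3Ne^{-\Lambda}+1/8<1/2$, Lemma~\ref{step} gives
\[
\#\{k:\vartheta_k\le(i-1)\eta\}\le n_i\le\#\{k:\vartheta_k<(i+1)\eta\}.
\]
By~\eqref{filter}, $n_0=0$ and $n_M=N$. For a given $k$, let $i\ge1$ be the first
index with $n_i\ge k$. Then $n_{i-1}<k$, and therefore
\[
(i-2)\eta<\vartheta_k<(i+1)\eta .
\]
This interval has length $3\eta\le\eps$. We intersect its closure with $[0,\pi]$ and
let $[\lambda_k^{\rm L},\lambda_k^{\rm U}]$ be the image under the increasing function
$\lambda(\vartheta)$. These steps take $O(Mm+N)$ operations for all $k$ together.

Finally, $\lambda'=\sqrt{(\lambda-\alpha)(\beta-\lambda)}\le(\beta-\alpha)/2$. If
$\alpha>0$, then
$(\lambda'/\lambda)^2\le\beta(\lambda-\alpha)/\lambda^2\le\beta/(4\alpha)$. This gives
both estimates of the width.
\end{proof}

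Gaps in the spectrum allow much higher accuracy.

\begin{cor}\label{gaps}
Let $0<\gamma,\delta\le1$. Under the same assumptions,
$CN\gamma^{-d-1}\ln^{4d+2}(N/(\gamma\delta))$ operations suffice to divide the
ordered eigenvalues into clusters, cutting at every gap of length at least
$\gamma(\beta-\alpha)$ and at no gap shorter than half of this. The size of each
cluster is obtained exactly, and the sum of its eigenvalues with an error of at most
$\delta(\beta-\alpha)$. In particular, every simple eigenvalue at distance at least
$\gamma(\beta-\alpha)$ from the others is computed with this error.
\end{cor}

\begin{proof}
Use Theorem~\ref{main} with $\eps=\gamma/2$, and cut after $k$ whenever
$\lambda^{\rm L}_{k+1}-\lambda_k^{\rm U}\ge\gamma(\beta-\alpha)/2$. There are at most
$2/\gamma$ cuts, and they have the required properties. For each cut we know an angle
$a$ with $\vartheta_k\le a-\gamma/2$ and $\vartheta_{k+1}\ge a+\gamma/2$. Take
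$\eta=\gamma/2$ and $\Lambda=\ln(6N/\delta)$. By Lemma~\ref{step},
\[
\Bigl|\sum_{j=1}^Nf_a(\vartheta_j)\cos\vartheta_j-\sum_{j=1}^k\cos\vartheta_j\Bigr|
\le\frac\delta2 .
\]
The first sum is a combination of $\mu_0,\dots,\mu_{m+1}$ in which the moduli of the
coefficients sum to at most $m+1$. Theorem~\ref{mom} with accuracy $\delta/(2m+2)$
thus gives $\lambda_1+\dots+\lambda_k$ with an error of at most
$\delta(\beta-\alpha)/2$. For $k=N$ we use $\mu_1$ directly. The sums over the clusters
are differences of these partial sums.
\end{proof}

\begin{remark}\label{per}
Theorems~\ref{mom} and~\ref{main} and Corollary~\ref{gaps} also hold for periodic
conditions and periodic meshes on $(0,1)^d$, with the eigenvalues taken on the quotient
by constant functions. We represent the quotient by setting $u=0$ at a node with the
largest $h_i$. Inequality~\eqref{coer} holds with the $H^1$-seminorm, and three changes
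are needed.

First, we apply the proof of~\eqref{cond} to $u$ minus its mean $\bar u$. The term of
the fixed node bounds $\max_ih_i^{d-2}|\bar u|^2$, so~\eqref{cond} follows with one more
factor $N$. Second, we apply Lemma~\ref{split} to the folded points $\pi(\bm x_i)$, where
$\pi(\bm x)_j={\rm dist}(x_j,\mathbb Z)$, and set
$t(\bm x)=\|\pi(\bm x)-\bm z\|_\infty$. The folding is $1$-Lipschitz and at most
$2^d$-to-one on the torus. Leaves now have at most $2^{d+1}d$ indices, and the shell
consists of at most $2^d$ reflected pieces, so~\eqref{rank} persists. Third, we use the
periodic extension in Lemma~\ref{poinc}.
\end{remark}

\subsection{General remarks}

The bounds of~\cite{G,LPZ} are determined by the unordered collection of the data on
small patches. One may ask whether larger patches would already give
Theorem~\ref{main}. They would not, even for scalar data and for patches that are a fixed
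fraction of the domain.

In the next two propositions, we consider diffusion on $(0,1)^2$ with Dirichlet
conditions, $\widetilde{\bm A}=\bm I$, and bilinear elements on a uniform grid. A
\emph{window} is a square of $w\times w$ elements. Its \emph{record} consists of the
data on it, up to translation, and of the list of its sides that lie in $\partial\Omega$.

\begin{prop}\label{local}
There are $c_*>0$ and $n_0\in\mathbb N$ with the following property. On every
$n\times n$ grid with $n$ divisible by $n_0$, there are two element-wise constant scalar
coefficients with values in $\{1,2\}$ which have the same records, with the same
multiplicities, for every $w\le n/n_0$, but whose $k$th eigenvalues differ by at least
$c_*$ for some $k$.
\end{prop}

\begin{proof}
For an integer $M\ge2$, let $n_0=20M$, $l_1=1/n_0$, $l_2=1/20$, and $l_3=2l_2-l_1$. Each
coefficient equals $2$ on a union $\omega$ of three rectangles with lower left corners
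$(0.1,0.4)$, $(0.4,0.4)$, $(0.7,0.4)$, and equals $1$ elsewhere. The sizes of the
rectangles are, respectively,
\[
l_1\times l_1,\ \ l_2\times l_3,\ \ l_3\times l_2
\qquad\text{and}\qquad
l_1\times l_2,\ \ l_2\times l_1,\ \ l_3\times l_3 .
\]
The two families have the same total width, total height, and total area.

A window overlaps at most one rectangle, and then it does not touch $\partial\Omega$. In
one dimension, a window sliding over an interval of $x\ge w$ elements sees each partial
overlap once and the full overlap $x-w+1$ times. For a rectangle of $x\times y$ elements,
the multiplicity of each overlap pattern is thus a fixed linear combination of
$1,x,y,xy$. These multiplicities agree for the two families. The remaining records then
agree as well.

The eigenspace $\mathcal N$ of the eigenvalue $1$ consists of the FE functions that are
constant on each rectangle. Its codimension is the sum of the numbers $(x+1)(y+1)-1$,
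which is the same in both cases. For $k=\dim\mathcal N+1$,
\[
\lambda_k-1=\min_{u\notin\mathcal N}
\frac{\|\nabla u\|^2_{L^2(\omega)}}{\min_{v\in u+\mathcal N}\|\nabla v\|^2_{L^2(\Omega)}} .
\]
In the first family, all aspect ratios are at most $2$, and the tripled rectangles lie in
$\overline\Omega$ and do not overlap. On each rectangle, subtract from $u$ its mean and
reflect evenly to the tripled rectangle. Multiply by the piecewise bilinear cutoff that is
$1$ on the rectangle and $0$ on the boundary of the tripled one, and interpolate.
Interpolation of biquadratic functions is stable in the $H^1$-seminorm. By the Poincar\'e
inequality, we obtain $v\in u+\mathcal N$ with
$\|\nabla v\|_{L^2(\Omega)}\le C\|\nabla u\|_{L^2(\omega)}$. Thus $\lambda_k\ge1+c_1$, where
$c_1>0$ is independent of $M$ and $n$.

In the second family, let $u=x_1$ on the $l_2\times l_1$ rectangle and $u=0$ on the other
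two. The numerator is $l_1l_2$. Every $v\in u+\mathcal N$ has slope one along a fixed
segment of length $l_2$, so the denominator is at least $c$ by the trace theorem. Thus
$\lambda_k\le1+C/M$. We choose $M$ with $C/M\le c_1/2$ and put $c_*=c_1/2$.
\end{proof}

Guaranteed bounds that depend only on these records must therefore leave an interval of
length at least $c_*$.

Next we consider the dependence on $\eps$. Corollary~\ref{gaps} is polylogarithmic in the
accuracy, and one might hope for the same in Theorem~\ref{main}. This would have an
unexpected consequence: the best known general algorithms for counting triangles in dense
graphs take as long as matrix multiplication. The passage from determinants to triangles
below follows~\cite{MNSUW}.

\begin{prop}\label{hard}
Suppose that, for all symmetric data with $\bm I\le\bm A\le3\bm I$, bounds~\eqref{encl} of
width $N^{-20}$ can be computed in $N^{1+o(1)}$ operations. Then the triangles of any graph
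with $n$ vertices can be counted in $n^{2+o(1)}$ operations.
\end{prop}

\begin{proof}
On the unit square, the gradients of $x_1$, $x_2$, and $x_1x_2$ have six linearly
independent symmetrized tensor products. Suitable bounded symmetric data therefore produce
any quadratic form on the bilinear functions modulo constants. Consequently, given bounded
real weights $w_{ij}$ on the edges and diagonals of the elements, we can arrange
$\bm I\le\bm A\le3\bm I$ and
\[
\A-2\At=c\,\mathsf S,\qquad\su^T\mathsf S\su=\sum w_{ij}(u_i-u_j)^2,
\]
with a fixed $c>0$ and with $u_i=0$ on the boundary.

Take the $4n\times4n$ grid, so that $N=(4n-1)^2$. With unit weights, join neighboring
interior nodes $(i,j)$ in the direction $(1,1)$ if $i+j$ is even, and in the direction
$(1,-1)$ if $i+j$ is odd. This partitions the nodes into paths. We select the $2n$ paths
$i-j=2s$ and $i+j=2(n+t)+1$, where $s,t=1,\dots,n$. Every other path is tied at one end to
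the boundary with unit weight. The kernel of the resulting matrix $\mathsf S_0$ consists of
the vectors with constant values $\xi_s$ and $\zeta_t$ on the selected paths and zeros
elsewhere. Its other eigenvalues are at least $cn^{-2}$.

Let $\mathsf F$ be the adjacency matrix of the graph and $\mathsf M=\Id+n^{-5}\mathsf F$.
The horizontal edge from $(n+t+s,n+t-s)$ to the right joins the $s$th path of the first kind
to the $t$th path of the second kind. Give it the weight $-\mathsf M_{st}$. Tie the selected
paths to the boundary with the corresponding row and column sums of $\mathsf M$. These
weights define a matrix $\mathsf S_1$ with $\|\mathsf S_1\|\le C$, whose quadratic form on the
kernel of $\mathsf S_0$ is $2\xi^T\mathsf M\zeta$. The compression of $\mathsf S_1$ to this
kernel has an inverse of norm at most $Cn$.

Let $\mathsf S=\mathsf S_0+n^{-20}\mathsf S_1$. Block elimination with respect to the kernel of
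$\mathsf S_0$ and its orthogonal complement gives, for large $n$,
\[
\|\mathsf S^{-1}\|\le Cn^{21},\qquad
\ln|\det\mathsf S|=\kappa_n+2\ln\det\mathsf M+O(n^{-16}),
\]
where $\kappa_n$ does not depend on the graph. Indeed, the block of order $O(n^2)$ is
perturbed by a relative amount $O(n^{-18})$, and the Schur complement of order $2n$ by
$O(n^{-17})$.

It follows that $|\lambda_k-2|\ge cn^{-21}$. The assumed bounds therefore determine
$\sum_k\ln|\lambda_k-2|=\ln|\det(c\,\mathsf S)|-\ln\det\At$ up to $O(n^{-17})$. Subtracting
the value for the empty graph, we get $\ln\det\mathsf M$ up to $O(n^{-16})$. If the graph has
$E$ edges and $T$ triangles, then
\[
\ln\det\mathsf M=-En^{-10}+2Tn^{-15}+O(n^{-16}),
\]
and this determines $T$ for large $n$.
\end{proof}

We finish with the limitations of our results. Unlike~\cite{LPZ}, we need shape regularity
and a fixed polynomial degree, and our constants depend on the preconditioning data. Rounding
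errors are not analyzed. The powers of the logarithm are large and have not been optimized, and
we make no claim about efficiency at present problem sizes. The bounds of~\cite{LPZ} remain the
natural first step: they suggest $\alpha$ and $\beta$, and they can be intersected with ours.

\section{Conclusion}

On shape-regular meshes, every eigenvalue of a preconditioned FE diffusion or elasticity matrix
can be enclosed to any fixed accuracy in nearly linear time, for arbitrary measurable tensor data
satisfying~\eqref{ab}. The loss of information observed in~\cite{LPZ} for tensor data is thus not
a necessary price of nearly linear cost. Local records alone cannot remove it, but a correction of
polylogarithmic rank at each splitting of the domain can. We do not know whether the logarithmic
factors can be avoided, or what the best power of $1/\eps$ is.

\begin{thebibliography}{99}

\bibitem{BS} R.~E.~Bank, L.~R.~Scott: On the conditioning of finite element equations with
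highly refined meshes. SIAM J. Numer. Anal. 26 (1989), 1383--1394.

\bibitem{BH} M.~Bebendorf, W.~Hackbusch: Existence of $\mathcal H$-matrix approximants to the
inverse FE-matrix of elliptic operators with $L^\infty$-coefficients. Numer. Math. 95 (2003),
1--28.

\bibitem{BBMR} P.~Benner, S.~B\"orm, T.~Mach, K.~Reimer: Computing the eigenvalues of symmetric
$\mathcal H^2$-matrices by slicing the spectrum. arXiv:1403.4142.

\bibitem{BKM} V.~Braverman, A.~Krishnan, C.~Musco: Sublinear time spectral density estimation.
arXiv:2104.03461.

\bibitem{BNS} M.~Bul\'\i\v cek, B.~F.~Nielsen, Z.~Strako\v s: A note on the convergence of the
eigenvalues in a subdomain to the continuous spectrum. arXiv:2607.08433.

\bibitem{CT} J.~M.~Combes, L.~Thomas: Asymptotic behaviour of eigenfunctions for multiparticle
Schr\"odinger operators. Comm. Math. Phys. 34 (1973), 251--270.

\bibitem{DPS} E.~Di~Napoli, E.~Polizzi, Y.~Saad: Efficient estimation of eigenvalue counts in an
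interval. Numer. Linear Algebra Appl. 23 (2016), 674--692.

\bibitem{George} A.~George: Nested dissection of a regular finite element mesh. SIAM J. Numer.
Anal. 10 (1973), 345--363.

\bibitem{G} T.~Gergelits, K.-A.~Mardal, B.~F.~Nielsen, Z.~Strako\v s: Laplacian preconditioning of
elliptic PDEs: Localization of the eigenvalues of the discretized operator. SIAM J. Numer. Anal.
57 (2019), 1369--1394.

\bibitem{GNS} T.~Gergelits, B.~F.~Nielsen, Z.~Strako\v s: Generalized spectrum of second order
differential operators. SIAM J. Numer. Anal. 58 (2020), 2193--2211.

\bibitem{FFT} M.~Ladeck\'y, R.~J.~Leute, A.~Falsafi, I.~Pultarov\'a, L.~Pastewka, T.~Junge,
J.~Zeman: Optimal FFT-accelerated finite element solver for homogenization. arXiv:2203.02962.

\bibitem{LPZ} M.~Ladeck\'y, I.~Pultarov\'a, J.~Zeman: Guaranteed two-sided bounds on all
eigenvalues of preconditioned diffusion and elasticity problems solved by the finite element
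method. arXiv:2001.03673.

\bibitem{MP} A.~M\aa lqvist, D.~Peterseim: Localization of elliptic multiscale problems. Math.
Comp. 83 (2014), 2583--2603.

\bibitem{MTTV} G.~L.~Miller, S.-H.~Teng, W.~Thurston, S.~A.~Vavasis: Geometric separators for
finite-element meshes. SIAM J. Sci. Comput. 19 (1998), 364--386.

\bibitem{MMRS} C.~Musco, C.~Musco, L.~Rosenblatt, A.~V.~Singh: Sharper bounds for Chebyshev moment
matching, with applications. arXiv:2408.12385.

\bibitem{MNSUW} C.~Musco, P.~Netrapalli, A.~Sidford, S.~Ubaru, D.~P.~Woodruff: Spectrum
approximation beyond fast matrix multiplication: Algorithms and hardness. Proc. ITCS 2018.

\bibitem{PL} I.~Pultarov\'a, M.~Ladeck\'y: Two-sided guaranteed bounds to individual eigenvalues of
preconditioned finite element and finite difference problems. Numer. Linear Algebra Appl. 28
(2021), e2382.

\bibitem{SSO} F.~Sch\"afer, T.~J.~Sullivan, H.~Owhadi: Compression, inversion, and approximate PCA
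of dense kernel matrices at near-linear computational complexity. arXiv:1706.02205.

\bibitem{WZM} L.-W.~Wang, Z.~Zhao, J.~Meza: Linear-scaling three-dimensional fragment method for
large-scale electronic structure calculations. Phys. Rev. B 77 (2008), 165113.

\end{thebibliography}
\end{document}
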